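\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Priced Energy-Efficient Power Allocation in Femtocell Networks: Sharp Uniqueness Conditions and a Self-Learning Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a two-tier femtocell network in which the macrocell prices interference and each femtocell user maximizes its energy efficiency minus its payment. The sufficient condition of Wang, Kwasinski and Han for a unique Nash Equilibrium (NE) among the users is replaced by sharp ones. Let $p_k$ be the transmit power of user $k$ and $p_a$ the circuit power. For arbitrary channel gains, an NE at which every user has SINR at least $p_a/(p_a+C^*p_k)$, with $C^*=2+4\ln2$, is the only NE, and asynchronous best responses converge to it. No larger constant works. Suppose next that the gain matrix is symmetric up to diagonal scaling, and that every link has SINR at least $2/3$ at power $p_a$ when the other femtocells are silent. Then the NE is unique for all prices if and only if one explicit matrix has no negative eigenvalue. Best responses can cycle under this condition, but a distributed learning rule is shown to converge, even with bounded delays. For general gains, deciding uniqueness for all prices is coNP-hard.
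\end{abstract}

\section{Introduction}
A femtocell reuses the spectrum of the macrocell in which it is placed, so its Femtocell User (FU) disturbs both the Macrocell Base Station (MBS) and the neighboring Femto Access Points (FAPs). The MBS can limit the first effect by charging for interference and letting the FUs choose their own powers. For this to be a means of control, a price must determine a single Nash Equilibrium (NE) among the FUs, and the FUs must be able to find it from local measurements.

Both requirements are delicate when the FUs maximize energy efficiency. A priced FU answers light interference by raising its power, and heavy interference by lowering it and eventually switching off. Its Best Response (BR) is therefore not monotone. In this paper we analyze the game over the whole range of the BR.

\subsection{Related Work}
Linear pricing for energy-efficient power control was studied in \cite{SMG}, and Stackelberg pricing for femtocells with rate utilities in \cite{KZM}. The game considered here is that of Wang, Kwasinski and Han \cite{WKH}. Their Theorem 2 asserts that the NE is unique if the Signal-to-Interference-plus-Noise Ratio (SINR) $\gamma_k$, the transmit power $p_k$ and the circuit power $p_a$ of each FU satisfy
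\begin{equation}\label{old}
1/\gamma_k\le p_k/p_a-1 .
\end{equation}
(This is their condition (11), in the form derived in their Appendix C.) It keeps the BR increasing, so that the theory of standard functions \cite{Yates} can be used. Without prices, uniqueness on a single carrier is known for arbitrary gains \cite{Miao,Zappone}. Non-monotone updates can be treated by two-sided scalability or contractivity \cite{SL,FJC}. However, a BR that falls to zero is not two-sided scalable, and the rising slope of the BR here is unbounded as the noise vanishes.

In the theory of network games, the lowest eigenvalue of a symmetric network governs uniqueness when the BRs are linear \cite{BKD}, or nonlinear and decreasing \cite{Allouch}. For linear BRs on directed networks the exact criterion is the P-matrix property \cite{NL}. The closest general framework is that of Parise and Ozdaglar \cite{PO}. Their lowest-eigenvalue results concern strategic substitutes, while non-monotone BRs are handled by norm bounds on the network. We know of no earlier exact criterion for the game of \cite{WKH}.

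\subsection{Uniqueness and Self-Learning under Pricing}
We first replace (\ref{old}) by $1/\gamma_k\le1+(2+4\ln2)p_k/p_a$, required at one NE only, and show that the constant is optimal (Theorem \ref{T1}). We then give a necessary condition and a sufficient condition for uniqueness at all prices, stated on the network parameters alone (Theorem \ref{T2}). They coincide when the gains are symmetric up to diagonal scaling and the noise is moderate. The main step is a change of variables that unfolds each BR at its peak and makes the equilibrium equations monotone. It also gives a distributed algorithm that converges whenever the sufficient condition holds (Theorem \ref{T3}). Only continuous power sets are considered.

\section{Problem Formulation}
\subsection{Network Model}
We use the uplink model of \cite{WKH}. The FU-FAP links are indexed by $k=1,\dots,K$, and the macrocell link by $0$. The gain from transmitter $j$ to receiver $k$ is $h_{j,k}\ge0$, with $h_{k,k}>0$ and $h_{k,0}>0$. Let $\sigma_k>0$ be the noise plus the fixed macrocell interference at FAP $k$. Given the prices $\pmb\lambda\ge0$ and the bandwidth $W$, FU $k$ chooses $p_k\in[0,p_k^{\max}]$ to maximize
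\begin{equation}\label{payoff}
u_k=\frac{W\ln(1+\gamma_k)}{p_k+p_a}-\lambda_kh_{k,0}p_k,\qquad
\gamma_k=\frac{h_{k,k}p_k}{\sigma_k+\sum_{j\ne0,k}h_{j,k}p_j},
\end{equation}
in which $p_a>0$. The MBS collects the payments. Throughout, NE means a pure-strategy NE of this follower subgame.

We measure power in units of $p_a$ and put
\[
x_k=\frac{p_k}{p_a},\quad X_k=\frac{p_k^{\max}}{p_a},\quad n_k=\frac{\sigma_k}{h_{k,k}p_a},\quad c_k=\frac{\lambda_kh_{k,0}p_a^2}{W},\quad g_{kj}=\frac{h_{j,k}}{h_{k,k}}\ \ (j\ne k).
\]
Let $G=(g_{kj})$ with $g_{kk}=0$, and $I_k(\mathbf x)=n_k+\sum_jg_{kj}x_j$. Then $\gamma_k=x_k/I_k(\mathbf x)$, and the BR of FU $k$ to the interference level $z>0$ is
\[
B_k(z)=\mathop{\arg\max}_{0\le x\le X_k}\Big(\frac{\ln(1+x/z)}{1+x}-c_kx\Big).
\]

\begin{Definition}[Reciprocal network]
The network is reciprocal if there are weights $\omega_k>0$ with $\omega_kg_{kj}=\omega_jg_{jk}$ for all $k,j$.
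\end{Definition}
This holds whenever $h_{j,k}$ is a symmetric path gain multiplied by a positive factor for transmitter $j$ and another for receiver $k$. It also holds for any two FUs with positive cross gains.

\section{Stackelberg Game Analysis}
We begin with a single FU and drop its index. Define the increasing function
\[
m(z)=\begin{cases}1+2z,&z\le3/2,\\ \sqrt{16z-8},&z>3/2.\end{cases}
\]

\begin{Lemma}\label{L1}
The BR is single-valued and continuous. It vanishes exactly when $cz\ge1$, and tends to $0$ as $z\to0$. It has a maximum $\bar x>0$, and there are $0<z^-\le z^+\le\infty$, with $z^+=\infty$ exactly when $c=0$, such that:
\begin{itemize}
\item[i)] on the rising branch $(0,z^-)$, $B$ is smooth, $B^2>z$ and $0<B'<B/(2z)$;
\item[ii)] $B=\bar x$ for $z^-\le z\le z^+$;
\item[iii)] on the falling branch $(z^+,1/c)$, $B$ is smooth, $B'<0$ and
\begin{equation}\label{slope}
-\frac1{B'}>\frac{1+4B+2B^2+2z}{1+B}\ge m(z).
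\end{equation}
\end{itemize}
\end{Lemma}
\begin{proof}See Appendix A.\end{proof}
By Brouwer's theorem, an NE exists for every price vector.

\subsection{Uniqueness with Arbitrary Gains}
In the asynchronous BR dynamics, a subset of the FUs replace $x_k$ by $B_k(I_k(\mathbf x))$ at each step, and every FU does so infinitely often. A \emph{round} is a period in which every FU updates at least once.

\begin{theorem}\label{T1}
Let $C^*=2+4\ln2\approx4.77$. Given $\pmb\lambda$, suppose that some NE $\mathbf p^*$ satisfies
\begin{equation}\label{new}
\gamma_k^*\ge\frac{p_a}{p_a+C^*p_k^*}\qquad\text{for every $k$ with }\lambda_k>0 .
\end{equation}
Then $\mathbf p^*$ is the only NE. From any initial powers, each round of the asynchronous BR dynamics reduces $\max_k|p_k/p_k^*-1|$ to at most $q$ times its value, where $q=\max_k(1-n_k/I_k(\mathbf x^*))<1$. If $C^*$ is replaced by any larger constant, uniqueness fails for some network with two FUs.
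\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{Remark}\label{R1}
Condition (\ref{old}) fails whenever $p_k\le p_a$, so it cannot hold on the whole strategy space. If it is required only at an NE, it implies (\ref{new}). It also forces $\gamma_k^*<2.2$, or about $3.4$ dB (Appendix B). In contrast, (\ref{new}) holds whenever all SINRs are at least $0$ dB. It is vacuous at zero prices, so it includes uniqueness in the unpriced game.
\end{Remark}

\subsection{Uniqueness for All Prices}
The MBS needs a guarantee before it sets the prices, including prices that switch some FUs off. Define
\[
M=G+\diag(1+2n_k).
\]
For weights $\omega_k>0$, let $\Omega=\diag(\omega_k)$, and measure the lack of reciprocity by
\[
\delta_k=\frac1{2\omega_k}\sum_j|\omega_kg_{kj}-\omega_jg_{jk}|.
\]

\begin{Definition}[Margin]\label{D2}
The network has margin $\varepsilon\ge0$ if, for some weights $\omega_k>0$,
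\begin{itemize}
\item[i)] $2n_k/X_k-\delta_k\ge\varepsilon$ for every $k$, and
\item[ii)] $\Omega\big(G+\diag(m(n_k)-\delta_k-\varepsilon)\big)$ has a positive semidefinite symmetric part.
\end{itemize}
\end{Definition}
A network with a positive margin also has margin $0$.

\begin{theorem}\label{T2}
The following points hold.
\begin{itemize}
\item[i)] If the NE is unique for every $\pmb\lambda$, then all principal minors of $M$ are nonnegative.
\item[ii)] If the network has margin $0$, then the NE is unique for every $\pmb\lambda$.
\item[iii)] Let the network be reciprocal, with $n_k\le3/2$ for all $k$. Then the NE is unique for every $\pmb\lambda$ if and only if $M$ has no negative eigenvalue. In that case the network has margin $0$, and it has a positive margin if all eigenvalues of $M$ are positive.
\item[iv)] Reciprocal gains give a unique NE for all prices and all noise levels if and only if $G$ has no eigenvalue below $-1$.
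\end{itemize}
\end{theorem}
\begin{proof}See Appendix C.\end{proof}

The assumption $n_k\le3/2$ says that link $k$ has SINR at least $2/3$ at power $p_a$ when the other FUs are silent. The criteria in iii) and iv) do not involve the power limits or the rising slopes of the BRs.

The proof of ii) uses the following change of variables. For FU $k$, put
\begin{equation}\label{unfold}
\big(w_k(z),\mu_k(z)\big)=
\begin{cases}
\Big(\dfrac{B_k(z)^2-\bar x_k^2}{2\bar x_k},\ \dfrac{\bar x_k}{B_k(z)}\Big),&z\le z_k^-,\\[2mm]
\big(\bar x_k-B_k(z),\ 1\big),&z\ge z_k^-.
\end{cases}
\end{equation}
Both functions are continuous, $w_k$ is nondecreasing, and $\mu_k\ge1$ is nonincreasing. The power $x_k=B_k(z)$ and the factor $\mu_k$ are continuous functions of $w_k$. Moreover, $dx_k/dw_k$ equals $\mu_k$ for $w_k<0$ and $-1$ for $w_k>0$. For a vector $\mathbf z$ of interference levels, write $\mathbf B(\mathbf z)=(B_k(z_k))_k$ and $\mathbf w(\mathbf z)=(w_k(z_k))_k$, and let
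\[
\Phi_k(\mathbf z)=\mu_k(z_k)\big(z_k-I_k(\mathbf B(\mathbf z))\big).
\]
If $\mathbf x$ is an NE, then $\mathbf z=\mathbf I(\mathbf x)$ satisfies $\mathbf B(\mathbf z)=\mathbf x$ and $\Phi(\mathbf z)=0$. We use the inner product $\langle\mathbf a,\mathbf b\rangle=\sum_k\omega_ka_kb_k$, with the weights of Definition \ref{D2}, and its norm $\|\cdot\|$.

\begin{Lemma}[Monotonicity after unfolding]\label{L2}
Let the network have margin $\varepsilon\ge0$, and fix any prices. If $\mathbf z,\mathbf z'\ge\mathbf n$ and $\mathbf v=\mathbf w(\mathbf z)-\mathbf w(\mathbf z')\ne0$, then
$\langle\Phi(\mathbf z)-\Phi(\mathbf z'),\mathbf v\rangle>\varepsilon\|\mathbf v\|^2$.
\end{Lemma}
\begin{proof}See Appendix D.\end{proof}

The use of a squared variable on the rising branch is borrowed from sublinear elliptic equations \cite{DS}. Rescaling equilibrium conditions by positive factors is used systematically in \cite{ZZ}. What is added here is the gluing of the two branches with opposite orientations. In a reciprocal network, this makes the interaction between a rising and a falling FU skew-symmetric, so it drops out of the inner product.

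\subsection{Self-Learning of the Equilibrium}
Uniqueness does not make the BR dynamics converge (Proposition \ref{P1}). Instead, we let FU $k$ keep an estimate $z_k^t$ of its interference and respond to that estimate. In slot $t$ it receives the measurement
\[
y_k^t=n_k+\sum_jg_{kj}x_j^{t-d_{kj}(t)},\qquad0\le d_{kj}(t)\le\min\{t,\tau\},
\]
in which the integer delays are arbitrary and $\tau$ is a fixed bound. Algorithm \ref{A1} is a forward-backward step \cite{LM} in the variables (\ref{unfold}).

\begin{algorithm}[htb]
\caption{Learning by interference tracking}\label{A1}
\begin{algorithmic}[1]
\REQUIRE common step sizes $\eta_t>0$, and any $z_k^0\in[n_k,I_k(\mathbf X)]$.
\FOR{$t=0,1,\dots$ and each FU $k$ in parallel}
\STATE Transmit with $x_k^t=B_k(z_k^t)$ and obtain $y_k^t$.
\STATE Let $z_k^{t+1}$ be the root $z$ of $\ w_k(z)-w_k(z_k^t)+\eta_t\mu_k(z)(z-y_k^t)=0$.
\ENDFOR
\end{algorithmic}
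\end{algorithm}

The root is unique and lies between $z_k^t$ and $y_k^t$, so it can be found by bisection. The update uses only the FU's own price, power limit and measurement. It needs neither the cross gains nor the weights.

\begin{theorem}\label{T3}
Let the network have margin $\varepsilon\ge0$. Fix any prices, and let $\mathbf x^*$ be the NE.
\begin{itemize}
\item[i)] If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $\mathbf x^t\to\mathbf x^*$.
\item[ii)] Let $\bar\mu=\max_k\mu_k(n_k)$ and $L=\bar\mu^2\|G\|$, with the induced operator norm. If $\varepsilon>0$ and $\eta_t=\eta$ with $2(\tau+1)^2L^2\eta\le\varepsilon$, then
\[
\|\mathbf x^t-\mathbf x^*\|^2\le\bar\mu^2\|\mathbf w(\mathbf z^0)-\mathbf w(\mathbf I(\mathbf x^*))\|^2\Big(1+\min\Big\{\eta\varepsilon,\frac1{2\tau+2}\Big\}\Big)^{-t}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

In particular, among reciprocal networks with all $n_k\le3/2$, Algorithm \ref{A1} with $\eta_t=1/(t+1)$ converges on every network whose NE is unique for all prices.

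\section{Examples and Limits of the Conditions}
\subsection{Reciprocal Networks}
For two FUs with positive cross gains and $n_1,n_2\le3/2$, the NE is unique for all prices exactly when
\[
h_{1,2}h_{2,1}\le(h_{1,1}+2\sigma_1/p_a)(h_{2,2}+2\sigma_2/p_a).
\]
For $K\ge2$ FUs with a common cross gain $g_{kj}=g$ and a common $n_k=n\le3/2$, the exact condition is $g\le1+2n$. It does not depend on $K$, although $\|G\|=(K-1)g$. If all FUs transmit to one receiver, the network is reciprocal and $G$ has the eigenvalues $K-1$ and $-1$. The NE is then unique for all prices and noise levels.

\subsection{Weak Interference and Non-Reciprocal Networks}
The next result shows that small cross gains alone guarantee neither convergence of the BRs nor uniqueness.

\begin{Proposition}\label{P1}
Let $0<g\le1$.
\begin{itemize}
\item[i)] There is a two-FU network with $g_{12}=g_{21}=g$ and a positive margin in which, for some prices, alternating BRs have a cycle.
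\item[ii)] There is a three-FU network with all $g_{kj}\le g$ and $n_k\le1$ that has two NEs for some prices, although all principal minors of $M$ are positive.
\item[iii)] For general rational gains, deciding whether the NE is unique for all prices is coNP-hard, even when $n_k=X_k=1$ for all $k$.
\end{itemize}
\end{Proposition}
\begin{proof}See Appendix F.\end{proof}
Thus the converse of Theorem \ref{T2} i) fails without reciprocity, and no polynomial-time test covers all gains unless $\mathrm P=\mathrm{NP}$.

\section{Conclusion}
We have found the optimal constant in an SINR condition that certifies a unique NE for arbitrary gains. For reciprocal networks with $n_k\le3/2$, we have characterized uniqueness at all prices and given a distributed rule that converges throughout that region. When some $n_k$ exceeds $3/2$, our necessary and sufficient conditions differ, and the exact threshold at such a fixed noise level remains open.

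\appendices
\section{Proof of Lemma \ref{L1}}
The derivative of the normalized payoff in $x$ is $F(x,z)-c$, where
\[
F(x,z)=\frac{1+x-(z+x)\ln(1+x/z)}{(z+x)(1+x)^2}.
\]
Differentiation gives
\begin{equation}\label{partials}
F_x=-\frac{1+2(z+x)^2F}{(z+x)^2(1+x)},\qquad F_z=\frac{x^2-z}{z(z+x)^2(1+x)^2}.
\end{equation}
We have $F(0,z)=1/z$, $F<0$ for large $x$, and $F_x<0$ wherever $F\ge0$. Hence, if $cz<1$, the equation $F=c$ has a unique root $b(z)>0$, at which $F-c$ changes from positive to negative. If $cz\ge1$, then $F<c$ for all $x>0$, and we put $b(z)=0$. Thus $B=\min\{b,X\}$ is the unique maximizer, and it is continuous by the maximum theorem. For later use,
\begin{equation}\label{test}
B(z)\ge x\iff F(x,z)\ge c\qquad(0<x\le X).
\end{equation}

On $(0,1/c)$ the function $b$ is smooth. With $x=b(z)$,
\begin{equation}\label{bprime}
b'=\frac{x^2-z}{z(1+x)\big(1+2(z+x)^2F\big)} .
\end{equation}
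Since $F\ge0$ and $\ln(1+x/z)>2x/(2z+x)$, we have $(1+x)(2z+x)>2x(z+x)$. This is $2(x^2-z)<x(1+x)$, so (\ref{bprime}) gives $b'<b/(2z)$. Therefore $b^2/z$ is strictly decreasing. As $b'$ has the sign of $b^2-z$, it vanishes at most once, and can only change from positive to negative.

For fixed $x>0$, $F(x,z)\to-\infty$ as $z\to0$. So $b(0+)=0$, and $b'$ is initially positive. If $c>0$, then $b$ returns to $0$ at $1/c$. If $c=0$, then $\ln(1+x/z)\le x/z$ gives $F(\sqrt z,z)\ge0$, so that
\begin{equation}\label{sqrt}
b(z)\ge\sqrt z,
\end{equation}
and $b$ increases without bound. Truncation at $X$ yields the stated shape.

It remains to prove (\ref{slope}). On the falling branch $\theta=x^2/z\in(0,1)$, and (\ref{bprime}) reads
\[
-\frac1{b'}=\frac{N}{(1+x)(1-\theta)},\qquad N=(1+x)^2+2(z+x)(1+x)-2(z+x)^2\ln(1+x/z).
\]
For $\gamma\ge0$ we have $2(1+\gamma)^2\ln(1+\gamma)\le2\gamma+3\gamma^2+\frac23\gamma^3$. Indeed, the two sides agree to second order at $0$, and their third derivatives are $4/(1+\gamma)$ and $4$. Hence
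\[
N\ge1+4x+2z-\tfrac23x\theta>(1-\theta)(1+4x)+2z.
\]
Since $2z/(1-\theta)\ge2z+2x^2$, the first inequality in (\ref{slope}) follows. Its middle term is $2(1+x)+(2z-1)/(1+x)$, whose minimum over $x\ge0$ is $m(z)$.

\section{Proof of Theorem \ref{T1}}
\begin{Lemma}\label{L3}
Let $x=B(z^*)>0$ and $r=z^*/x$. If $c=0$ or $r\le1+C^*x$, then $|B(tz^*)-x|\le x|t-1|$ for all $t>0$.
\end{Lemma}
\begin{proof}
By Lemma \ref{L1}, $B(z)/z$ is nonincreasing. So $B(tz^*)\le tx$ for $t\ge1$, and $B(tz^*)\ge tx$ for $t\le1$. If $c=0$, then $B$ is nondecreasing and we are done. Otherwise put $s=2-t$. We must show that $B(tz^*)\le sx$ for $1<s<2$, and that $B(tz^*)\ge sx$ for $0<s<1$. The case $s\le0$ is trivial.

\emph{Case $1<s<2$.} Let $\Lambda(x,z)=(1+x)^2(2z+2x+x^2)$. Both partial derivatives are positive, and $\Lambda_x/\Lambda_z=(1+4x+2x^2+2z)/(1+x)$. By Lemma \ref{L1}, $\Lambda(B(z),z)$ is increasing in $z$. Thus $\Lambda(B(tz^*),tz^*)\le\Lambda(x,z^*)$, and it suffices to show $f(s)\ge f(1)$ for
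\[
f(s)=\Lambda\big(sx,(2-s)rx\big)/x=(1+sx)^2\big(2(2-s)r+2s+s^2x\big).
\]
The difference $f(s)-f(1)$ is affine in $r$ and positive at $r=0$. At $r=1+5x$ it equals
\[
(s-1)x\big[(s-1)+2(s^2-7s+13)x+(s^3-9s^2+11s+11)x^2\big].
\]
The quadratic in $s$ has no real root. The cubic is concave on $[1,2]$, with end values $14$ and $5$. So the difference is positive for all $r\in[0,1+5x]$, which suffices because $C^*<5$.

\emph{Case $0<s<1$.} By (\ref{test}), $F(x,z^*)\ge c\ge0$, and it suffices to show $F(sx,tz^*)\ge F(x,z^*)$. Put $D(s)=(2-s)r+s$ and $T(s)=D(s)\ln\frac{D(s)}{(2-s)r}$. Then
\[
xF(sx,tz^*)=\frac{1+sx-xT(s)}{D(s)(1+sx)^2}.
\]
The function $T$ is convex, because $a\ln(a/b)$ is jointly convex in $(a,b)$, and $T(0)=0$. Hence $T(s)\le sT(1)=s(1+\beta)$, where
\begin{equation}\label{beta}
\beta=(1+r)\ln(1+1/r)-1=\frac1r\int_0^1\frac{1-u}{1+u/r}\,du>0 .
\end{equation}
The numerator above is therefore at least $1-s\beta x$. At $s=1$ it equals $1-\beta x$, which is nonnegative. We now use
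\[
1-s\beta x\ge(1-\beta x)\big(1+(1-s)\beta x\big),\qquad
\frac{(1+x)^2}{(1+sx)^2}\ge1+\frac{2(1-s)x}{1+x},\qquad
\frac{D(s)}{D(1)}=1+(1-s)\frac{r-1}{r+1}.
\]
Together they give $F(sx,tz^*)\ge F(x,z^*)$, provided that
\begin{equation}\label{key}
\beta x+\frac{2x}{1+x}\ge\frac{r-1}{r+1}.
\end{equation}
This is clear for $r\le1$. For $r>1$, (\ref{beta}) gives $\beta\ge\beta_1/r$ with $\beta_1=2\ln2-1$. Note that $\beta_1+2=C^*/2$ and $\beta_1C^*+2<4<(C^*)^2/4$. By the Cauchy--Schwarz inequality,
\[
\beta+\frac2{1+x}\ge\frac{\beta_1}{1+C^*x}+\frac2{1+x}\ge\frac{(\beta_1+2)^2}{\beta_1+2+(\beta_1C^*+2)x}\ge\frac{C^*}{2+C^*x}.
\]
Since $(r-1)/(r+1)\le C^*x/(2+C^*x)$, (\ref{key}) follows.
\end{proof}

\emph{Uniqueness and convergence.} Every $x_k^*$ is positive, by (\ref{new}) if $\lambda_k>0$ and by Lemma \ref{L1} otherwise. Let $e(\mathbf x)=\max_k|x_k/x_k^*-1|$. Lemma \ref{L3} gives
\[
\frac{|B_k(I_k(\mathbf x))-x_k^*|}{x_k^*}\le\frac{|I_k(\mathbf x)-I_k(\mathbf x^*)|}{I_k(\mathbf x^*)}\le\frac{\sum_jg_{kj}x_j^*}{I_k(\mathbf x^*)}\,e(\mathbf x)\le q\,e(\mathbf x).
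\]
So every NE has $e=0$. Along the dynamics $e$ never increases. Once an FU has updated in a round, its relative error stays at most $q$ times the value of $e$ at the start of that round.

\emph{Optimality of $C^*$.} Let $C>C^*$. For $x>0$, put $z=(1+Cx)x$ and $c_2=F(x,z)$. As $x\to0$,
\[
c_2z=\tfrac12+\tfrac14(C-C^*)x+O(x^2).
\]
Fix $x<1$ with $c_2z>1/2$, and then $\nu\in(0,1)$ with $c_2z\,(\nu+2(1-\nu)^2)>1$. For small $\zeta>0$, take $X_1=X_2=1$ and
\[
c_1=F(\zeta,\zeta)>0,\quad n_1=\nu\zeta,\quad n_2=\nu z,\quad g_{12}=(1-\nu)\zeta/x,\quad g_{21}=(1-\nu)z/\zeta.
\]
Then $(\zeta,x)$ is an NE with $\gamma_1=1$ and $\gamma_2=1/(1+Cx)$, so it satisfies (\ref{new}) with the constant $C$. As $\zeta\to0$, we have $\zeta c_1\to1/2$ and $\zeta F(2(1-\nu)\zeta,\nu\zeta)\to1/(2-\nu)>1/2$. By (\ref{test}), $B_1(n_1)\ge2(1-\nu)\zeta$ for small $\zeta$. Hence $n_2+g_{21}B_1(n_1)>1/c_2$, and $(B_1(n_1),0)$ is a second NE.

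\emph{The bound in Remark \ref{R1}.} At an NE, an active FU has $\beta x\le1$, with $r=1/\gamma$. Condition (\ref{old}) says $x\ge1+r$. By (\ref{beta}), it follows that $\int_0^1\frac{(1+\gamma)(1-u)}{1+\gamma u}\,du\le1$. This integral increases with $\gamma$ and exceeds $1.006$ at $\gamma=2.2$.

\section{Proof of Theorem \ref{T2}}
i) We adapt the classical argument for linear complementarity problems \cite{CPS}. Suppose that a principal submatrix $M_{SS}$ has a negative determinant. Then it has a real eigenvalue $-\kappa<0$. Extend a real eigenvector by zeros to a vector $\mathbf y$, and let $\mathbf y^+,\mathbf y^-\ge0$ be its positive and negative parts.

The functions $\Theta_k(\mathbf x)=1/F(x_k,I_k(\mathbf x))$ are smooth and positive near $\mathbf x=0$. By (\ref{partials}), their Jacobian at $0$ is $M$. Put $\mathbf x=\zeta\mathbf y^+$ and $\mathbf x'=\zeta\mathbf y^-$, which are distinct and feasible for small $\zeta>0$. For $k\in S$,
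\[
\Theta_k(\mathbf x)-\Theta_k(\mathbf x')=-\zeta\kappa y_k+O(\zeta^2).
\]
Choose the prices by $1/c_k=\min\{\Theta_k(\mathbf x),\Theta_k(\mathbf x')\}$ for all $k$. If $x_k>0$, then $y_k>0$, so $F(x_k,I_k(\mathbf x))=c_k$ for small $\zeta$. If $x_k=0$, then $1/I_k(\mathbf x)=F(0,I_k(\mathbf x))\le c_k$. Thus $\mathbf x$ is an NE, and so is $\mathbf x'$ by symmetry.

ii) Two distinct NEs give zeros $\mathbf z,\mathbf z'\ge\mathbf n$ of $\Phi$. Since the powers are functions of $\mathbf w$, we have $\mathbf w(\mathbf z)\ne\mathbf w(\mathbf z')$. This contradicts Lemma \ref{L2}.

iii) With the weights of Definition 1, $\delta_k=0$ and $\Omega^{1/2}M\Omega^{-1/2}$ is symmetric. This matrix has the same eigenvalues and principal minors as $M$. So the minors are all nonnegative exactly when the eigenvalues are, and exactly when $\Omega M$ is positive semidefinite. As $m(n_k)=1+2n_k$, the network then has as a margin the smaller of $\min_k2n_k/X_k$ and the least eigenvalue of $M$. Now apply i) and ii).

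iv) If no eigenvalue of $G$ is below $-1$, the network has margin $0$ at all noise levels, because $m>1$. Otherwise $M$ has a negative eigenvalue when all $n_k$ are small, and iii) applies.

\section{Proof of Lemma \ref{L2}}
For $\theta\in[0,1]$, choose $z_k(\theta)$ between $z_k'$ and $z_k$ such that $\mathbf w(\mathbf z(\theta))=\mathbf w(\mathbf z')+\theta\mathbf v$, with $\mathbf z(0)=\mathbf z'$ and $\mathbf z(1)=\mathbf z$. Put $\mathbf x(\theta)=\mathbf B(\mathbf z(\theta))$ and
\[
\chi(\theta)=\langle\Phi(\mathbf z(\theta)),\mathbf v\rangle=\sum_k\omega_kv_k\mu_k\big(z_k(\theta)-I_k(\mathbf x(\theta))\big).
\]
An FU with $v_k=0$ has constant power and contributes no term. Call $\theta$ exceptional if it is $0$ or $1$, or if $w_k=0$ at $\theta$ for some $k$ with $v_k\ne0$. There are finitely many such values. At any other $\theta$, each FU with $v_k\ne0$ is on its rising or its falling branch, so $\chi$ is smooth there. The powers and the factors $\mu_k$ are continuous in $\theta$, and each $v_kz_k(\theta)$ is nondecreasing. Hence $\chi$ can only jump upward at the exceptional values. It therefore suffices to prove $\chi'>\varepsilon\|\mathbf v\|^2$ at all other values.

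Let $\mathcal R$ and $\mathcal D$ be the sets of FUs with $v_k\ne0$ on the rising and falling branches. Put $\xi_k=\mu_kv_k$, and let $\xi_{\mathcal R},\xi_{\mathcal D}$ be the restrictions of $\xi$, extended by zeros. Then $d\mathbf x/d\theta=\xi_{\mathcal R}-\xi_{\mathcal D}$. Also $dz_k/d\theta=\xi_k/|B_k'|$ on both sets, and $d\mu_k/d\theta=-\mu_k\xi_k/x_k$ on $\mathcal R$. With $E=\Omega G$, and all quantities evaluated at $\theta$,
\[
\chi'=\sum_{k\in\mathcal R}\omega_k\Big(\frac1{B_k'}-\frac{z_k-I_k}{x_k}\Big)\xi_k^2+\sum_{k\in\mathcal D}\frac{\omega_k\xi_k^2}{|B_k'|}-\xi_{\mathcal R}^TE\xi_{\mathcal R}+\xi_{\mathcal D}^TE\xi_{\mathcal D}+\xi_{\mathcal R}^T(E-E^T)\xi_{\mathcal D}.
\]
By Lemma \ref{L1}, $1/|B_k'|>m(n_k)$ on $\mathcal D$. On $\mathcal R$ we have $1/B_k'>2z_k/x_k$, so
\[
\omega_k\Big(\frac1{B_k'}-\frac{z_k-I_k}{x_k}\Big)>\omega_k\frac{z_k+I_k}{x_k}\ge\frac{2\omega_kn_k}{X_k}+\sum_{j\in\mathcal R}E_{kj}\frac{x_j}{x_k}.
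\]
We combine the last sum with $-\xi_{\mathcal R}^TE\xi_{\mathcal R}$. By the arithmetic-geometric mean inequality, a pair $\{k,j\}\subset\mathcal R$ contributes
\[
E_{kj}\frac{x_j}{x_k}\xi_k^2+E_{jk}\frac{x_k}{x_j}\xi_j^2-(E_{kj}+E_{jk})\xi_k\xi_j\ge-\big(\sqrt{E_{kj}}-\sqrt{E_{jk}}\big)^2|\xi_k\xi_j|\ge-\tfrac12|E_{kj}-E_{jk}|(\xi_k^2+\xi_j^2).
\]
A pair $k\in\mathcal R$, $j\in\mathcal D$ contributes $(E_{kj}-E_{jk})\xi_k\xi_j$, which has the same lower bound. Summed over all these pairs, the lower bounds are at least $-\sum_k\omega_k\delta_k\xi_k^2$. Consequently
\[
\chi'>\sum_{k\in\mathcal R}\omega_k\Big(\frac{2n_k}{X_k}-\delta_k\Big)\xi_k^2+\xi_{\mathcal D}^T\Omega\big(G+\diag(m(n_k)-\delta_k)\big)\xi_{\mathcal D}\ge\varepsilon\|\xi\|^2\ge\varepsilon\|\mathbf v\|^2 .
\]
The first inequality is strict because $\mathbf v\ne0$, and the last holds because $\mu_k\ge1$.

\section{Proof of Theorem \ref{T3}}
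By Lemma \ref{L1}, $z\mu_k(z)$ is strictly increasing. So the left side of the update equation is continuous and strictly increasing in $z$. Its values at $z_k^t$ and $y_k^t$ have a nonpositive product. The update is thus well defined, and $\mathbf z^t$ stays in the box $Z=\prod_k[n_k,I_k(\mathbf X)]$. On $Z$, each power is a $\bar\mu$-Lipschitz function of $w_k$.

Put $\mathbf w^t=\mathbf w(\mathbf z^t)$, $\mathbf w^*=\mathbf w(\mathbf I(\mathbf x^*))$ and $V_t=\|\mathbf w^t-\mathbf w^*\|^2$. Let $\Delta_t=\mathbf w^{t+1}-\mathbf w^t$, with $\Delta_t=0$ for $t<0$. The function $\Psi(\mathbf z)=\langle\Phi(\mathbf z),\mathbf w(\mathbf z)-\mathbf w^*\rangle$ is continuous on $Z$. By Lemma \ref{L2}, $\Psi\ge\varepsilon\|\mathbf w-\mathbf w^*\|^2$, and $\Psi=0$ only if $\mathbf w=\mathbf w^*$.

The update reads $\Delta_t=-\eta_t(\Phi(\mathbf z^{t+1})+\mathbf e^t)$, where $e_k^t=\mu_k(z_k^{t+1})(I_k(\mathbf x^{t+1})-y_k^t)$. Componentwise, $|\mathbf e^t|\le\bar\mu^2G\sum_{i=0}^\tau|\Delta_{t-i}|$. Hence $\|\mathbf e^t\|\le L\sum_{i=0}^\tau\|\Delta_{t-i}\|$. With $S_t=\sum_{i=0}^\tau\|\Delta_{t-i}\|^2$, Young's inequality gives
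\begin{align*}
V_{t+1}&=V_t-\|\Delta_t\|^2+2\langle\Delta_t,\mathbf w^{t+1}-\mathbf w^*\rangle\\
&\le V_t-\|\Delta_t\|^2-2\eta_t\Psi(\mathbf z^{t+1})+\frac{S_t}{2\tau+2}+2(\tau+1)^2L^2\eta_t^2V_{t+1}.
\end{align*}
As is usual for bounded delays \cite{ARock}, we add the recent increments to the distance:
\[
U_t=V_t+\sum_{i=1}^\tau\Big(1-\frac i{\tau+1}\Big)\|\Delta_{t-i}\|^2.
\]
Then $U_{t+1}-U_t=V_{t+1}-V_t+\|\Delta_t\|^2-S_t/(\tau+1)$ and $0\le U_{t+1}-V_{t+1}\le S_t$. Therefore
\begin{equation}\label{lyap}
U_{t+1}\le U_t-2\eta_t\Psi(\mathbf z^{t+1})-\frac{S_t}{2\tau+2}+2(\tau+1)^2L^2\eta_t^2V_{t+1}.
\end{equation}

i) Since $V_t$ is bounded, the last term of (\ref{lyap}) is summable. So $U_t$ converges, $S_t\to0$, and $\sum_t\eta_t\Psi(\mathbf z^{t+1})<\infty$. In particular $V_t$ converges. As $\sum_t\eta_t=\infty$, $\Psi(\mathbf z^t)\to0$ along a subsequence. By compactness of $Z$, $V_t\to0$ along a further subsequence. Hence $V_t\to0$ and $\mathbf x^t\to\mathbf x^*$.

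ii) Now (\ref{lyap}) gives
\[
U_{t+1}\le U_t-\eta\varepsilon V_{t+1}-\frac{S_t}{2\tau+2}\le U_t-\min\Big\{\eta\varepsilon,\frac1{2\tau+2}\Big\}U_{t+1}.
\]
The claim follows from $U_0=V_0$ and $\|\mathbf x^t-\mathbf x^*\|^2\le\bar\mu^2U_t$.

\section{Proof of Proposition \ref{P1}}
Let all $X_k=1$, and write $B^0$ and $B^1$ for the BRs with $c=0$ and $c=1$. The function $B^0$ is nondecreasing, $B^0(0+)=0$, and $B^0(z)\ge\sqrt z$ for $z\le1$ by (\ref{sqrt}). Also $B^1(z)=0$ for $z\ge1$, and $B^1(1-s)=s/3+o(s)$ as $s\downarrow0$ by (\ref{bprime}).

Fix $s\in(0,g^4/16)$ so small that $B^1(1-s')>s'/4$ for all $s'\in(0,s]$. Then fix $n_1\in(0,1)$ so small that $a=B^0(n_1)$ satisfies $a':=B^1(1-s+ga)>s/4$. In i) and ii), FU 1 has $c_1=0$ and the other FUs have $c_k=1$.

i) Take $n_2=1-s$. The eigenvalues of $M$ are positive, so the margin is positive. The power $a''=B^0(n_1+ga')$ is at least $\sqrt{gs}/2$, which gives $n_2+ga''>1$. Alternating BRs therefore follow the cycle
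\[
(a,0)\to(a,a')\to(a'',a')\to(a'',0)\to(a,0).
\]

ii) Let $g_{12}=g_{23}=g_{31}=g$ be the only nonzero cross gains, and take $n_2=1-gs/4$ and $n_3=1-s$. Each principal minor of $M$ is the product of its diagonal entries, plus $g^3$ for the full determinant. The vector $(a,0,a')$ is an NE, because $n_2+ga'>1$. Next let $x_2=B^1(n_2)>gs/16$ and $x_1=B^0(n_1+gx_2)\ge g\sqrt s/4$. Then $n_3+gx_1>1$, so $(x_1,x_2,0)$ is another NE.

iii) Let $n_k=X_k=1$, so that $M=3\,\mathrm{Id}+G$. We first show that the converse of Theorem \ref{T2} i) holds here. By Lemma \ref{L1} i), $z_k^-\le1$. So each $B_k$ is nonincreasing on $[1,\infty)$, with secant slopes greater than $-1/3$ by (\ref{slope}). Let $\mathbf y\ne0$ be the difference of two NEs, with support $S$. For $k\in S$ we then have $(G\mathbf y)_k=-(3+\kappa_k)y_k$ with $\kappa_k>0$. Thus
\[
0=\det\big(M_{SS}+\diag(\kappa_k)\big)=\sum_{J\subseteq S}\det M_{JJ}\prod_{k\in S\setminus J}\kappa_k .
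\]
The term $J=\emptyset$ is positive, so some principal minor of $M$ is negative.

Testing the signs of all principal minors is hard for general matrices \cite{Coxson}, but we need nonnegative ones. We use the following result of Peeters \cite{Peeters}. Given a bipartite graph with sides $\mathcal U,\mathcal V$ and an integer $\ell\ge1$, it is NP-complete to decide whether the graph contains a complete bipartite subgraph with at least $\ell$ edges.

Take one FU for each vertex, and two more FUs $o$ and $o'$. Let $G=3A$, where the only nonzero entries of $A$ are, for $u\in\mathcal U$ and $v\in\mathcal V$,
\[
A_{ou}=A_{uo'}=A_{o'v}=1,\qquad A_{vo}=\frac1{\ell-1/2},\qquad A_{uv}=|\mathcal U||\mathcal V|\ \text{ if $u,v$ are not adjacent}.
\]
Every directed cycle of $A$ passes through $o$, and has the form $(o,u,v)$ or $(o,u,o',v)$. In the expansion of a principal minor of $\mathrm{Id}+A$, cycles of the first form have a positive sign and those of the second a negative sign. A minor that omits $o$ or $o'$ is therefore at least $1$. The minor on $\{o,o'\}\cup\mathcal U'\cup\mathcal V'$ equals
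\[
1-\frac{|\mathcal U'||\mathcal V'|-|\mathcal U||\mathcal V|\,\nu}{\ell-1/2},
\]
where $\nu$ is the number of nonadjacent pairs in $\mathcal U'\times\mathcal V'$. It is negative exactly when $\nu=0$ and $|\mathcal U'||\mathcal V'|\ge\ell$. Hence the NE is unique for all prices if and only if the graph has no complete bipartite subgraph with at least $\ell$ edges.

\end{document}
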